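# Computability of the Finite State Channel Capacity: The Exact Approximation Error and a Threshold at Four States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Schaefer, and Poor showed that the capacity of finite state channels (FSCs) is not Banach–Mazur computable. This paper sharpens their theorem in two ways. We use their model, in which the output and the next state are conditionally independent and the initial state is known. First, on every open set of channels, the infimum of the errors of computable approximations, taken over all initial states, is determined. It is half the supremum of the gap between Gallager's upper and lower capacities over the computable channels in the set. In particular, the capacity is computable on the set if and only if it is continuous at these channels for every initial state. Second, the algorithm is told which state transitions have probability zero, which rules out the earlier counterexample. For at least three inputs and two outputs, the capacity is then computable if and only if there are at most three states. The positive part holds for all input and output alphabets. Hence every computable FSC with at most three states has a computable real number as its capacity.

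## 1. Introduction

A finite state channel (FSC) describes a communication link whose memory is held in a finite hidden state. Fading and intersymbol interference are the standard examples. Indecomposable FSCs forget their initial state, and their coding theorem is due to Blackwell, Breiman, and Thomasian [3]. For arbitrary FSCs, Gallager [9] introduced a lower and an upper capacity, and Verdú and Han [18] gave a general formula. Neither result provides an algorithm for the capacity of an arbitrary FSC.

Two kinds of negative results are known. Elkouss and Pérez-García [6] proved that no algorithm approximates the capacity of rational FSCs with 10 inputs and 62 states, and asked for the smallest such dimensions. Agarwal [1] excluded a class of finite-letter formulas. These arguments use undecidable problems on probabilistic automata, for which Rote [15] gives small instances.

Boche, Schaefer, and Poor [4] instead allowed computable real parameters. Their main theorem states that the capacity is not Banach–Mazur computable once all three alphabets have at least two elements. They also obtained non-approximability for some errors, and left open whether each computable FSC has a computable capacity value. Feedback capacity is treated in [11, 12].

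The proof in [4] uses one family of channels in which a transition probability tends to zero. It does not show at which other channels computation fails, or by how much. Nor does it show whether the only difficulty is recognizing a zero probability.

Sections 2 and 3 fix the framework. Section 4 determines the approximation error on every open set of channels (Theorem 5). The main theorem of [4] follows by taking the set of all channels. Section 5 assumes that the zero transitions are known. The capacity is then computable for up to three states. With four states, three inputs, and two outputs, no algorithm has a smaller worst-case error than the constant answer $1/2$ (Theorem 7). This negative result concerns computable real parameters, as in [4]. For rational parameters given exactly, our results show that undecidability as in [6] needs at least four states.

Several tools come from earlier work. Lemma 2 is a record-time argument in the manner of Pliss [13]. The four-state channel combines the competing geometric decays of Gimbert and Oualhadj [10] with the noiseless and useless states of [6]. Limits of matrix powers and Simon's factorization forests [17] were applied to probabilistic automata in [8], and forests were used for approximation in [5].

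*Notation.* Logarithms are binary, $x^+=\max(x,0)$, and a state is identified with the point mass on it.

## 2. Computability Framework

We follow [14]. A real number is *computable* if a Turing machine, given $j$, returns a rational within $2^{-j}$ of it. Such a machine is a *representation* of the number. A sequence is computable if one machine does this for all its terms. A channel is computable if its probabilities are.

**Definition.** Let $F$ be a real function on the computable channels of a class $\mathcal U$. It is *Borel computable* on $\mathcal U$ if a Turing machine converts every representation of such a channel $W$ into a representation of $F(W)$. It is *Banach–Mazur computable* on $\mathcal U$ if it maps computable sequences in $\mathcal U$ to computable sequences. A function $F(W,s)$ has either property if $F(\cdot,s)$ has it for each state $s$.

The first property implies the second. Maxima of computable continuous functions over products of simplices are computable, uniformly in their parameters [14]. Throughout, $\mathcal A\subset\mathbb N$ is a recursively enumerable set that is not recursive.

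## 3. Finite State Channels

### 3.1 Basic Definitions

Fix finite sets $\mathcal X,\mathcal Y,\mathcal S$ of inputs, outputs, and states, and put $L=\log|\mathcal S|$ and $\Lambda=\log|\mathcal Y|$. As in [4], an FSC $W=(p,q)$ has the law
$$p(y_n|x_n,s_{n-1})\,q(s_n|x_n,s_{n-1}).$$
The capacity $C(W,s)$ is the supremum of the rates achievable from the initial state $s$, at all large block lengths, with vanishing average error.

Write $Q_x(s,s')=q(s'|x,s)$, and let $Q_w$ be the product of these matrices along a word $w$. The *pattern* of a matrix is the Boolean matrix of its positive entries. The *transition graph* of $W$ is the list of patterns of the $Q_x$. The closure $\mathcal M$ of the set of all $Q_w$ is closed under products.

### 3.2 Lower and Upper Capacities

For a law $P$ on $\mathcal X^n$, let $I(P,s)$ be the mutual information between input and output from the state $s$. For a law $\pi$ on $\mathcal S$, put
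$$J(P,\pi)=\sum_s\pi(s)I(P,s),\qquad b_n(\pi)=\max_PJ(P,\pi),\qquad b_0=0.$$
Then $|b_n(\pi)-b_n(\pi')|\le n\Lambda\|\pi-\pi'\|_1$. Put $\overline b_n=\max_\pi b_n(\pi)$ and $\underline b_n=\min_\pi b_n(\pi)$. The minimax theorem gives $\underline b_n=\max_P\min_sI(P,s)$.

By [9, Theorem 4.6.1],
$$\underline C=\lim_n\frac{\underline b_n}{n}=\sup_n\frac{\underline b_n-L}{n},\qquad \overline C=\lim_n\frac{\overline b_n}{n}=\inf_n\frac{\overline b_n+L}{n}.\tag{1}$$
Moreover, $\underline C\le C(W,s)\le\overline C$ [9, Sections 4.6 and 5.9]. The partial maxima and minima in (1) are uniformly computable continuous functions of $W$. We denote them by $l_n\uparrow\underline C$ and $u_n\downarrow\overline C$. The *gap* is $\Delta(W)=\overline C(W)-\underline C(W)$.

**Lemma 1.** Split an input with law $P$ into blocks $X_1,\dots,X_m$ with outputs $Y_1,\dots,Y_m$. Let $T_j$ be the state after block $j$, and let $T_0\sim\pi$ be independent of the input. Then
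$$J(P,\pi)\le\sum_jI(X_j;Y_j|T_{j-1})+(m-1)L.\tag{2}$$
If $m=2$, $P=P_1\times P_2$, and $\pi'$ is the law of $T_1$, then
$$J(P,\pi)\ge J(P_1,\pi)+J(P_2,\pi')-L.\tag{3}$$

*Proof.* For two blocks, add $T_1$ to the output. The chain rule bounds $I(X_1X_2;Y_1Y_2|T_0)$ by
$$I(X_1;Y_1|T_0)+L+H(Y_2|T_1)-H(Y_2|X_2,T_1).$$
This step allows $T_0$ to depend on the input, so induction gives (2).

For (3), the chain rule and independence give $J(P,\pi)\ge J(P_1,\pi)+I(X_2;Y_2)$. Finally, $I(X_2;Y_2)\ge I(X_2;Y_2T_1)-L=J(P_2,\pi')-L$. ∎

In particular,
$$b_n(\pi)+\underline b_m-L\le b_{n+m}(\pi)\le b_n(\pi)+\overline b_m+L.\tag{4}$$
We also use the following bound, valid for any random variable $U$ with at most $D$ values:
$$I(X;Y|T)\le I(X;Y|T,U)+\log D.\tag{5}$$

### 3.3 Main Problem Formulation

> **Question 1:** On which open sets of channels is the capacity computable, and how well can it be approximated on the others?

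> **Question 2:** For how many states is the capacity computable if the transition graph is supplied with the channel?

For fixed alphabets there are finitely many transition graphs. Question 2 therefore asks about computability on each class of channels sharing one graph.

## 4. Computability Analysis on Open Sets

We show that the upper capacity is attained from some state, and that arbitrarily small perturbations reduce it to nearly the lower capacity.

### 4.1 Extremal Initial Conditions

**Lemma 2.** Every FSC has a state $s^*$ and a law $\pi^*$ such that, for all $n$,
$$b_n(s^*)\ge n\overline C-L,\qquad b_n(\pi^*)\le n\underline C+L.$$
Furthermore, $\limsup_n b_n(\pi^*M)/n\le\underline C$ for every $M\in\mathcal M$.

*Proof.* Fix $\eta>0$. The sequence $\overline b_N-N(\overline C-\eta)$ tends to infinity. Hence there are arbitrarily large $N$ at which it is at least all its earlier values. For such an $N$, choose $s$ with $b_N(s)=\overline b_N$. By (4), for $n\le N$,
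$$b_n(s)\ge\overline b_N-\overline b_{N-n}-L\ge n(\overline C-\eta)-L.$$
Let $\eta\to0$ and $N\to\infty$, and take for $s^*$ a state chosen infinitely often.

Similarly, there are arbitrarily large $N$ at which $\underline b_N-N(\underline C+\eta)$ is at most all its earlier values. If $b_N(\pi)=\underline b_N$, then for $n\le N$,
$$b_n(\pi)\le\underline b_N-\underline b_{N-n}+L\le n(\underline C+\eta)+L.$$
Take for $\pi^*$ a limit point of these laws as $\eta\to0$ and $N\to\infty$.

By (3), $b_n(\pi^*Q_w)\le b_{|w|+n}(\pi^*)+L$. This proves the last claim for $M=Q_w$. The Lipschitz bound on $b_n/n$ extends it to $\mathcal M$. ∎

The identity $\max_sC(W,s)=\overline C(W)$ is displayed without proof in [4]. We need it for decomposable channels, so we prove it.

**Theorem 3.** For every FSC, $C(W,s^*)=\overline C(W)$.

*Proof.* Take an input attaining $b_n(s^*)$, with information density $i_n$. Then $\mathbb E i_n\ge n\overline C-L$. Fix $\eta>0$, and choose $k$ with $\overline b_k+2L\le k(\overline C+\eta)$.

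For each $s$, take the capacity-achieving output law of the $k$-letter channel $W^k(\cdot|\cdot,s)$. The divergence from any row of that channel to this law is at most $\overline b_k$. The average $O$ of these laws therefore satisfies
$$D(W^k(\cdot|x,s)\,\|\,O)\le\overline b_k+L\quad\text{for all }x,s.$$

Split the input into $m=\lfloor n/k\rfloor$ blocks and a remainder. Let $O_n$ be $O^{\otimes m}$ times the uniform law on the remainder. Put
$$D_1=-\log\Pr(T_1,\dots,T_m|X^n,Y^n),\qquad D_2=\log\frac{O_n(Y^n)}{P_{Y^n}(Y^n)}.$$
Since $\Pr(Y^n,T_1,\dots,T_m|X^n)\le\prod_jW^k(Y_j|X_j,T_{j-1})$, we have
$$i_n\le\sum_{j=1}^m\log\frac{W^k(Y_j|X_j,T_{j-1})}{O(Y_j)}+D_1+D_2+k\Lambda.$$
The summands are bounded, and their conditional means given the input and the past are at most $\overline b_k+L$. So their sum is at most $m(\overline b_k+L)$ plus a martingale of variance $O(n)$. Also $\mathbb E2^{D_1-mL}\le1$ and $\mathbb E2^{D_2}\le1$. Using $x^+\le2^x$, we obtain
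$$\mathbb E\big(i_n-n(\overline C+\eta)\big)^+=O(\sqrt n).$$

The lower bound on $\mathbb Ei_n$ now gives $\mathbb E(n(\overline C+\eta)-i_n)^+\le n\eta+O(\sqrt n)$. By Markov's inequality,
$$\Pr[i_n\le n(\overline C-\gamma)]\le\eta/\gamma+o(1)$$
for every $\gamma>0$. As $\eta$ is arbitrary, this probability tends to zero.

Feinstein's lemma [7] gives codes of size $M$ with error at most $\Pr[i_n\le\log M+n\gamma]+2^{-n\gamma}$. Hence $C(W,s^*)\ge\overline C-2\gamma$. ∎

**Theorem 4.** For $0<\delta<1$, let $W_\delta=(p,(1-\delta)q+\delta\pi^*)$. Then $\overline C(W_\delta)\le\underline C(W)+\delta L$.

*Proof.* The channel $W_\delta$ behaves like $W$, except that after each use the state is redrawn from $\pi^*$ with probability $\delta$. Reveal these times and the redrawn states to the receiver. They are independent of the input. Given them, the channel is a product of independent segments, so its mutual information is at most the sum over the segments.

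The first segment has expected length at most $1/\delta$. By Lemma 2, each later segment of length $r$ contributes at most $r\underline C(W)+L$, averaged over its initial state. The expected number of later segments is at most $n\delta$. Thus
$$\overline b_n(W_\delta)\le n\underline C(W)+n\delta L+\Lambda/\delta.\qquad∎$$

### 4.2 The Exact Approximation Error

**Theorem 5.** Let $\mathcal U$ be a nonempty relatively open set of channels. Let $\Delta(\mathcal U)$ be the supremum of $\Delta(W)$ over its computable members. In what follows, $W$ ranges over these members.

1. If $F$ is Banach–Mazur computable on $\mathcal U$ and $F\le C(\cdot,s)$ for some fixed $s$, then $F\le\underline C$.
2. We have
$$\inf_F\ \sup_{W,s}|F(W,s)-C(W,s)|=\tfrac12\Delta(\mathcal U),$$
whether $F$ ranges over Borel computable or Banach–Mazur computable functions on $\mathcal U$.
3. The following are equivalent:
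   - $C$ is Banach–Mazur computable on $\mathcal U$.
   - $C$ is Borel computable on $\mathcal U$.
   - $\Delta(\mathcal U)=0$.
   - Each $C(\cdot,s)$ is continuous at every computable channel of $\mathcal U$.

*Proof.* (1) Suppose that $\underline C(W)<\lambda<F(W)$ with $\lambda$ rational. By Theorem 4 and the continuity of the $u_n$, every neighborhood of $W$ contains a rational channel $W'$ with $u_n(W')<\lambda$ for some $n$. Exhaustive search thus gives a computable sequence $W_j$ with $\|W_j-W\|<2^{-j}$ and $\overline C(W_j)<\lambda$. After dropping finitely many terms, it lies in $\mathcal U$.

Put $V_n=W_j$ if $n$ first enters $\mathcal A$ at step $j$, and $V_n=W$ if $n\notin\mathcal A$. This sequence is computable, since $j$ steps of the enumeration determine $V_n$ within $2^{-j}$. We have $F(V_n)<\lambda$ for $n\in\mathcal A$, and $F(V_n)=F(W)>\lambda$ otherwise. Computing $F(V_n)$ to a fixed precision would decide $\mathcal A$.

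(2) Suppose that $F$ has error at most a rational $e$. Fix $W$ and its state $s^*$. Apply part 1 to $F(\cdot,s^*)-e$, and use Theorem 3:
$$\overline C(W)-e\le F(W,s^*)\le\underline C(W)+e.$$
Hence $\Delta(\mathcal U)\le2e$.

Conversely, let $e>\Delta(\mathcal U)/2$ be rational. Given $W$, search for $n_0$ with $u_{n_0}-l_{n_0}<2e$, and output
$$F(W)=\max_{n\le n_0}\min(l_n+e,\,u_n-e).$$
From $n_0$ on, the terms equal $u_n-e$ and do not increase. So $F$ does not depend on which $n_0$ is found. It satisfies $\overline C-e\le F\le\underline C+e$, and its error is at most $e$.

(3) By part 2, Banach–Mazur computability forces $\Delta(\mathcal U)=0$. If the gap vanishes, we compute $C$ by waiting until $u_n-l_n$ is small, as is done for a single channel in [4].

If $\Delta(W)=0$, the continuous bounds $l_n\le C\le u_n$ show that $C$ is continuous at $W$. If $\Delta(W)>0$, Theorems 3 and 4 show that $C(\cdot,s^*)$ is discontinuous there. ∎

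Part 1 says that no computable achievability bound valid on an open set can exceed Gallager's lower capacity at any computable channel in it.

**Corollary 6.** For $|\mathcal S|\ge2$, the least error of a Banach–Mazur computable approximation on the set of all channels is $\frac12\log\min(|\mathcal X|,|\mathcal Y|)$. A constant attains it.

*Proof.* All capacities lie in $[0,\log\min(|\mathcal X|,|\mathcal Y|)]$. A channel whose state never changes, with one noiseless state and one useless state, has this full gap. ∎

## 5. Computability Analysis for a Known Transition Graph

The perturbation in Theorem 4 may create new transitions, as does the one in [4]. We now exclude this.

**Theorem 7.** Fix the alphabets, with $|\mathcal Y|\ge2$.

1. If $|\mathcal S|\le3$, then $C$ and $\underline C$ are Borel computable on each class of channels with a given transition graph.
2. If $|\mathcal S|\ge4$ and $|\mathcal X|\ge3$, there is such a class on which no Banach–Mazur computable function approximates $C$ with worst-case error less than $1/2$.
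3. If $|\mathcal S|\ge6$ and $|\mathcal X|=2$, there is such a class on which $C$ is not Banach–Mazur computable.

### 5.1 Non-Computability for Four States

*Proof of parts 2 and 3.* We can duplicate inputs and add unused outputs and unreachable states. So it suffices to treat the smallest alphabets.

For part 2, take inputs $0,1,2$ and states $\mathsf G,\mathsf g,\mathsf B,\mathsf b$, with initial state $\mathsf B$. In the *good* states $\mathsf G,\mathsf g$, the output is 1 if the input is 1, and 0 otherwise. In the *bad* states $\mathsf B,\mathsf b$, it is a fair coin. For $0<\sigma<1$ and $0\le t\le1/4$, the transitions are as follows.

| State | Input 0 or 1 | Input 2 |
|---|---|---|
| $\mathsf G$ | $\mathsf G$ | $\mathsf g$ |
| $\mathsf B$ | $\mathsf B$ | $\mathsf b$ |
| $\mathsf g$ | $\mathsf g$ with probability $\frac12-t$, else $\mathsf G$ | $\mathsf g$ with probability $\sigma$, else $\mathsf b$ |
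| $\mathsf b$ | $\mathsf b$ with probability $\frac12$, else $\mathsf B$ | $\mathsf g$ with probability $\sigma$, else $\mathsf b$ |

The graph does not depend on $\sigma$ or $t$.

Let $t=0$. Whether the state is upper or lower case evolves independently of whether it is good. The quality is redrawn exactly when input 2 meets a lower-case state, and it is then good with probability $\sigma$. For every input word, the state is thus good with probability at most $\sigma$ at each time. Conditioning on the states gives $H(Y^n|X^n)\ge n(1-\sigma)$. Fano's inequality yields $C\le\sigma$.

Let $t>0$. On $\{\mathsf g,\mathsf b\}$, the word $0^j2$ moves $\mathsf g$ to $\mathsf b$ with probability $(1-\sigma)(\frac12-t)^j$, and $\mathsf b$ to $\mathsf g$ with probability $\sigma2^{-j}$. The stationary probability of $\mathsf g$ tends to one as $j\to\infty$. A preamble $2(0^j2)^r$ therefore reaches $\mathsf g$ with probability arbitrarily close to one. Binary data then pass without error, so $C=1$.

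Given $e<1/2$, fix a rational $\sigma<1-2e$. Put $t_n=2^{-j-2}$ if $n$ first enters $\mathcal A$ at step $j$, and $t_n=0$ if $n\notin\mathcal A$. This sequence is computable. An approximation within $e$ would separate $C=1$ from $C\le\sigma$ along it, and would decide $\mathcal A$.

For part 3, add a good state $\mathsf g'$ and a bad state $\mathsf b'$, and remove input 2. Input 1 now acts as the permutation $(\mathsf G\,\mathsf g\,\mathsf g')(\mathsf B\,\mathsf b\,\mathsf b')$. Input 0 acts as before on the old states. It sends each new state to $\mathsf G$ with probability $\sigma$, and otherwise to $\mathsf B$.

For $t=0$, the position within a cycle evolves independently of the quality, so again $C\le\sigma$. For $t>0$, the word $10^j$ has stationary weights on $\mathsf G,\mathsf B,\mathsf g,\mathsf b$ proportional to
$$\sigma(\tfrac12-t)^{-j},\quad(1-\sigma)2^j,\quad\sigma,\quad1-\sigma.$$
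So $\mathsf G$ can be reached with probability arbitrarily close to one. The blocks $000$ and $111$ then give $C\ge1/3$. Take $\sigma<1/3$ and conclude as before. ∎

The rest of this section proves part 1. By duplicating states, we may assume $|\mathcal S|=3$.

### 5.2 Products of Three-State Matrices

For a stochastic matrix $M$ and a set $A$ of states, let $AM$ be the set reached from $A$ in one step. The set $A$ is *closed* if $AM\subseteq A$.

Let $\tau(M)$ be the largest total variation distance between two rows. This coefficient is convex and submultiplicative [16]. The matrix is *scrambling* if $\tau(M)<1$, that is, if no two rows have disjoint supports. By Hadamard's inequality, $|\det M|\le1$, with equality only for permutations.

Suppose that $M$ is not a permutation and has two disjoint nonempty closed sets. Its eigenvalues are $1,1,\lambda$, where $\lambda=\det M$ and $|\lambda|<1$. Therefore
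$$M=\lambda\,\mathrm{Id}+(1-\lambda)M^\infty,\qquad M^\infty=\lim_nM^n.\tag{6}$$
This identity is the key property of three states. The limit is computable from $M$, its pattern is determined by that of $M$, and the convergence is geometric. Its rows are mixtures of two stationary laws with disjoint supports.

The *generators* are the *letters* $Q_x$ and the *limit symbols* $Q_u^\infty$, one for each word $u$ of length at most 24 for which $Q_u$ is as in (6). All of them lie in $\mathcal M$. If there are $r$ limit symbols, put $\ell=24(2r+1)$.

A word in the generators is *reduced* if each of its factors of length $\ell$ has a scrambling product. This can be decided from the graph. We use the same name for a word and its product. There is $\kappa<1$ such that every reduced word $N$ of length at least $j\ell$ has $\tau(N)\le\kappa^j$. Let $\mathcal N$ be the finite set of words of length less than $\ell$, including the empty word.

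**Lemma 8.** Every $Q_w$ is a convex combination $\sum_N\lambda_NN$ of reduced words, with $\sum_N\lambda_N|\det N|=|\det Q_w|$.

*Proof.* Starting from $w$, apply the following rules as long as possible.

- Suppose a factor of 1 to 24 letters has two disjoint nonempty closed sets and determinant $\lambda\ge0$. Delete it with weight $\lambda$, and replace it by its limit symbol with weight $1-\lambda$. If the factor is a permutation, it is the identity and is simply deleted.
- Suppose a factor $Ey$ satisfies $Ey=E$, where $E$ is a limit symbol and $y$ is nonempty. Delete $y$.

Both rules preserve the average product and the average absolute determinant. The process stops, since each rule decreases the pair (number of letters, length) lexicographically.

Consider a non-scrambling factor of a final word. Two rows of its product have disjoint supports, and so do the same two rows of every prefix product. There are 12 ordered pairs of disjoint nonempty subsets of $\mathcal S$. Within 24 consecutive letters, some pair of supports would occur three times. This gives adjacent factors $u,v$ that both leave the two sets closed. One of $u,v,uv$ has nonnegative determinant, so the first rule would apply. Hence every run of letters has length at most 23.

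Immediately after a limit symbol $E$, the two rows are disjointly supported mixtures of the two stationary laws of $E$. They therefore equal these laws, in some order. If $E$ occurred three times, two occurrences would have the same order. The factor $y$ leading from one to the other would fix both laws. Then $Ey=E$, and the second rule would apply.

Thus the factor has length at most $2r+23(2r+1)<\ell$. ∎

**Corollary 9.** If $M\in\mathcal M$ has rank at least two, there is a reduced word $N$ whose pattern is contained in that of $M$. If $\det M=0$, we may take $\det N=0$.

*Proof.* Let $Q_{w_n}\to M$, and pass to a subsequence along which every weight in Lemma 8 converges. If all limits were zero, convexity would give $\tau(M)\le\kappa^j$ for every $j$, and $M$ would have rank one. Any $N$ with positive limiting weight has the stated properties. ∎

### 5.3 The Lower Capacity

**Lemma 10.** The number $\underline C(W)$ is computable from $W$ and its graph.

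*Proof.* By (1), it suffices to enumerate upper bounds whose infimum is $\underline C$.

Fix a rational law $\pi$ and integers $j,k\ge1$. Let $\mathcal V$ list the laws $\pi N$ for reduced $N$ shorter than $j\ell$, and the rows of all reduced $N$ of length $j\ell$. By Lemma 8, every $\pi Q_w$ is a mixture of members of $\mathcal V$.

Start the channel from $\pi$ and split any input into blocks of length $k$. For a given block, the state at its start can be generated in two steps: draw $U\in\mathcal V$ according to the preceding input, and then draw the state from $U$. Given $U$, this state is independent of the input. By (2) and (5),
$$\underline C\le\frac{\max_{\nu\in\mathcal V}b_k(\nu)+\log|\mathcal V|+L}{k}.$$
These bounds are computable.

Each $\nu\in\mathcal V$ is within $\|\pi-\pi^*\|_1+2\kappa^j$ of some $\pi^*N$. By Lemma 2, the upper limit of the bound as $k\to\infty$ is at most $\underline C+\Lambda(\|\pi-\pi^*\|_1+2\kappa^j)$. This is arbitrarily close to $\underline C$. ∎

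### 5.4 A Capacity Formula with Error Bounds

From a known initial state, the encoder may beat $\underline C$ by keeping several groups of states apart. It may also compensate a group's low rate in one part of the block by a high rate in another. The following definitions describe these possibilities.

A *lane system* $\mathbf c$ is one of the following families of sets, called *lanes*.

- Two or three distinct singletons. In this case put $E_{\mathbf c}=\mathrm{Id}$.
- A pair and the remaining singleton, both closed under some $N\in\mathcal N$ that is not a permutation. In this case put $E_{\mathbf c}=N^\infty$ for the first such $N$.

The rows of $E_{\mathbf c}$ indexed by a lane $c$ all equal one law $\nu_c$ supported in $c$.

Call $w\in\mathcal X^k$ *admissible* for $N\in\mathcal N$ if there is $N'\in\mathcal N$ such that $\nu_cNQ_wN'$ is supported in $c$ for every lane $c$. Let $\mathcal R_k(\mathbf c)$ be the convex hull of zero and the vectors
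$$\big(J(P,\nu_cN)/k\big)_{c\in\mathbf c},\tag{7}$$
where $N\in\mathcal N$ and $P$ is supported on words admissible for $N$.

A *program* with $m\ge0$ phases consists of

- lane systems $\mathbf c^1,\dots,\mathbf c^m$ and vectors $\rho^j\in\mathcal R_k(\mathbf c^j)$;
- products of generators $N_j$ with $\mathcal SN_j\subseteq\bigcup\mathbf c^j$;
- nonnegative weights $a_0,\dots,a_m$ with sum one.

A *route* is a sequence $c^0=\{s\}$, $c^j\in\mathbf c^j$, with $c^{j-1}N_j\cap c^j\ne\emptyset$ for all $j\ge1$. The *value* of the program is
$$a_0\underline C+\min_{\text{routes}}\sum_{j=1}^ma_j\rho^j(c^j).$$
Let $V_{m,k}$ be the largest value of a program with at most $m$ phases.

The number $V_{m,k}$ is computable from $W$, its graph, $s$, $m$, and $k$. Indeed, only the patterns of the $N_j$ matter, and all discrete data range over finite sets computed from the graph. Each $\rho^j$ is a mixture of at most four of the generating vectors. What remains, given Lemma 10, is a maximum over products of simplices.

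Let $\mu$ be the least positive entry of $q$.

**Theorem 11.** For $|\mathcal S|=3$ there are integers $\beta,H$, depending only on the alphabets, such that for all integers $h\ge1$ and $k\ge2$, with $m=(4h+1)^H$,
$$V_{m,k}-\frac{\beta\log k}{\mu\sqrt k}\le C(W,s)\le V_{m,k}+\frac\beta k+\frac\beta h.$$

We prove the two bounds in turn.

### 5.5 Achievability

We use threshold decoding with a union bound over the states, as for compound channels [2].

**Lemma 12.** For each $n$, consider a schedule of length at most $n$. It consists of fixed words and independent random blocks whose laws $P_1,\dots,P_r$ come from a fixed finite family. Let $S_j$ be the state at the start of block $j$. If
$$\Pr\Big[\sum_j(I(P_j,S_j)-L)\ge nR\Big]\to1,$$
then $C(W,s)\ge R$.

*Proof.* Fix $\eta>0$ and draw $2^{n(R-2\eta)}$ codewords according to the schedule. Accept a codeword if, for some sequence of block states, the sum of its block information densities exceeds $n(R-\eta)+rL$.

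By Markov's inequality and a union bound over the $2^{rL}$ sequences, an independent codeword is accepted with probability at most $2^{-n(R-\eta)}$. For the transmitted codeword and the true states, the sum differs from $\sum_jI(P_j,S_j)$ by a martingale with bounded increments. So that codeword is accepted with probability tending to one. ∎

We call $I(P_j,S_j)-L$ the *reward* of block $j$.

*Proof of the lower bound in Theorem 11.* Limit symbols take many channel uses to imitate, so they must be used rarely. We therefore cut the words in (7) into pieces that can be repeated without them. Implied constants in Steps 1 and 2 depend only on the alphabets.

*Step 1: loops.* Fix $N$ and $P$ as in (7), and put $\eta=1/\lceil\sqrt k\rceil$. Along an admissible word, the laws $\nu_cNQ_{w_1\cdots w_t}$ of the different lanes have disjoint supports. At most one support is a pair, and the others are singletons.

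Divide $[0,1]$ into intervals of length $\eta$. Label time $t$ by the supports and, if there is a pair, by the interval containing the mass of its first element. There are $O(\sqrt k)$ labels. Fix a point $\theta_0$ in each interval, taking $\theta_0=1/2$ if the interval contains it. Each label then specifies a reference law for each lane.

From time zero, go to the last time with the same label, advance one letter, and repeat. This cuts the word into $O(\sqrt k)$ single letters and *loops*, which have equal labels at both ends. Let $Z$ record the cuts and their labels. It has entropy $O(\sqrt k\log k)$.

Let $P_{Z,i}$ be the conditional law of loop $i$, and let $\alpha_{Z,i,c}$ be its reference law for lane $c$. Given $Z$, the joint law of the loop and its initial state is within $\eta$ of $P_{Z,i}\times\alpha_{Z,i,c}$ in total variation. By continuity of conditional entropy, passing to the product law changes the conditional mutual information of a loop of length $d$ by $O(\eta d+1)$. Thus (5) and (2) give, for every lane $c$,
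$$J(P,\nu_cN)\le\mathbb E_Z\sum_iJ(P_{Z,i},\alpha_{Z,i,c})+O(\sqrt k\log k).\tag{8}$$

*Step 2: repeating a loop.* Fix $Z$, $i$, and one word $w^0$ in the support of $P$ with this value of $Z$. For now, suppose that products of generators and the matrices $E_{\mathbf c}$ can be applied exactly. A *run* has three parts:

1. Apply $E_{\mathbf c}$, then $N$, then the part of $w^0$ before loop $i$.
2. Send any number of independent blocks with law $P_{Z,i}$.
3. Apply the part of $w^0$ after loop $i$, then its return matrix $N'$.

Loops preserve the supports, so a run that starts in lane $c$ ends there.

We claim that at the start of each block the state law is within $2\eta/\mu$ of $\alpha_{Z,i,c}$. Only a pair needs checking. On it, a loop acts on the mass $\theta$ of the first element by an affine map $\varphi$. This map sends some point of the label interval into that interval.

If every step is deterministic on this lane, then $\varphi$ is the identity or $\theta\mapsto1-\theta$. In the second case the interval contains $1/2$. Either way, $|\theta-\theta_0|$ is preserved.

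Otherwise the lane passes through a singleton, or one step is a $2\times2$ stochastic matrix with a row whose entries are both at least $\mu$. The slope of $\varphi$ is then at most $1-\mu$ in absolute value, so
$$|\varphi(\theta)-\theta_0|\le(1-\mu)|\theta-\theta_0|+2\eta.$$
Initially $|\theta-\theta_0|\le\eta$, and the claim follows by induction.

*Step 3: the schedule.* Write $\rho^j$ as a mixture of zero and vectors (7). A *round* of phase $j$ contains one run for each of these vectors, each value $z$ of its $Z$, and each nonempty loop. If the vector has weight $\gamma$, the run has $\lfloor\gamma\Pr[Z=z]\sqrt n/k\rfloor$ blocks. The blocks of a round have total length at most $\sqrt n$.

By (8) and Step 2, the expected reward of a round, started from any state of lane $c$, is at least
$$\sqrt n\Big(\rho^j(c)-\frac{\beta\log k}{\mu\sqrt k}-o(1)\Big)$$
as $n\to\infty$, for a suitable $\beta$.

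For each phase $j$ in order, apply $N_j$ and perform $(a_j-o(1))\sqrt n$ rounds. Fill the last $a_0n$ positions with independent blocks whose reward per letter is as close to $\underline C$ as desired from every state. Such blocks exist by (1).

The lanes visited form a route. There are $O(\sqrt n)$ rounds, each with reward $O(\sqrt n)$. Their total reward therefore differs from the sum of its conditional means by a martingale of variance $O(n^{3/2})=o(n^2)$.

Finally, geometric convergence in (6) lets us replace each control matrix by a word of length $O(\log^2n)$, with error at most $n^{-2}$. There are $O(\sqrt n)$ replacements. They take $o(n)$ positions and change the law of the block states by $o(1)$. Lemma 12 proves the bound. ∎

### 5.6 Converse

*Proof of the upper bound in Theorem 11.* We use Simon's theorem [17] in the following form. There is a constant $H$ such that every nonempty sequence of $3\times3$ Boolean matrices is the leaf sequence of an ordered tree of height at most $H$ with this property: at each node with more than two children, all children have the same idempotent product.

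*Step 1: stretches.* Let $R$ be achievable, and put $K=mh$. By expurgation, take codes of rate at least $R-o(1)$ with vanishing maximal error and lengths $n$ divisible by $K$. Cut each codeword into $K$ equal pieces.

Round the entries of their $K$ transition matrices to precision $1/n$, and keep a largest subcode with equal rounded matrices. This costs $O(\log n)$ bits. Along a subsequence, the matrices converge to $M_1,\dots,M_K\in\mathcal M$, uniformly over the codewords.

Apply Simon's theorem to their patterns, and process the tree from the root. At a node with at most $4h$ children, process all children. At any other node, choose the shortest of the first $2h$ children and the shortest of the last $2h$ as *frames*. The children between the frames form one *stretch*. Process the children outside the frames.

At most $m=(4h+1)^H$ nodes are processed. At each depth, the frames occupy at most $K/h$ pieces. Hence there are at most $m$ stretches, and at most $HK/h+m=(H+1)K/h$ pieces lie outside them.

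*Step 2: lanes.* Let $A_j$ be the limiting matrix of stretch $j$. Its pattern $e_j$ is idempotent and equals that of both its frames. An idempotent pattern is positive on $c\times c$ for each recurrent class $c$. So $A_j^\infty$ exists, lies in $\mathcal M$, and has pattern contained in $e_j$. Let $\mathbf c^j$ be the family of recurrent classes.

Let $B_j$ be the limiting matrix of the *link* from the end of stretch $j-1$, or from time zero if $j=1$, to the start of stretch $j$. Because of the frames, the pattern of $B_j$ is unchanged by right multiplication by $e_j$. For $j>1$, it is also unchanged by left multiplication by $e_{j-1}$.

Let $f$ be the first index for which $B_fA_f^\infty$ has rank one, and let $\pi$ be its common row. If there is no such index, let $f$ be the number of stretches plus one.

For $j<f$, there are at least two recurrent classes. If one is a pair, then $\det A_j^\infty=0$. Corollary 9 then gives a singular reduced word that leaves both classes closed. This word is not scrambling, so it belongs to $\mathcal N$. Hence $\mathbf c^j$ is a lane system in all cases.

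Corollary 9 also gives a product of generators $N_j$ whose pattern is contained in that of $B_jA_j^\infty$. In particular, $\mathcal SN_j\subseteq\bigcup\mathbf c^j$. The invariance of the pattern of $B_j$ shows that, on every route,
$$B_j(u,v)>0\quad\text{for all }u\in c^{j-1},\ v\in c^j.\tag{9}$$
Likewise, if $\pi$ is defined, then $B_f(u,v)>0$ whenever $\pi(v)>0$.

*Step 3: rates.* For $j<f$, let stretch $j$ have length $a_jn$, and let $P_j$ be its input law under a uniform message. We claim that, along a subsequence, there is $\rho^j\in\mathcal R_k(\mathbf c^j)$ with
$$J(P_j,\nu_c)\le a_jn\big(\rho^j(c)+\beta/k\big)+o(n)\quad\text{for all }c\in\mathbf c^j.\tag{10}$$

Split the stretch into blocks of length $k$ and a shorter remainder, and fix one block $X$. Given the whole input, use Lemma 8 to draw independent reduced words $N$ and $N'$. Their means are the matrices of the parts of the stretch before and after $X$. Define the *leak* as
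$$\sum_c(\nu_cNQ_XN')(\mathcal S\setminus c).$$
The lanes are closed under $A_j$. By linearity, the expected leak therefore tends to zero, uniformly over the blocks.

If $N$ or $N'$ has length at least $\ell$, the product has $\tau\le\kappa$, so the leak is at least $1-\kappa$. Only finitely many other triples $(N,X,N')$ exist. Thus positive leaks are bounded away from zero. With probability $1-o(1)$, therefore, $N\in\mathcal N$ and $X$ is admissible for $N$. Put $U=N$ in that event, and $U=*$ otherwise.

When the stretch starts from $\nu_c$, the state $T$ before the block can be drawn from $\nu_cN$ without changing the joint law of $(X,T,Y)$. By (5),
$$I(X;Y|T)\le\sum_{N\in\mathcal N}\Pr[U=N]\,J(P_{X|U=N},\nu_cN)+\log(|\mathcal N|+1)+o(1).$$
The law of $(X,U)$ does not depend on $c$. As $c$ varies, the sum is therefore $k$ times a vector of $\mathcal R_k(\mathbf c^j)$. The size of $\mathcal N$ is bounded in terms of $|\mathcal X|$. Summing by (2), and using convexity and compactness of $\mathcal R_k(\mathbf c^j)$, proves (10).

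Together with $a_0=1-\sum_{j<f}a_j$, these data form a program.

*Step 4: change of measure.* Fix a route of this program, and modify the channel as follows.

- At the start of each stretch $j<f$, draw the state independently from $\nu_{c^j}$. Run the stretch with the true law.
- If $\pi$ is defined, draw the state independently from $\pi$ at the start of stretch $f$. Use the true law from there to the end.
- On each link leading to one of these stretches, draw the outputs from their true conditional law given the input and the two end states. Choose them arbitrarily if this law is undefined.

All remaining positions use the true law.

With probability $1-o(1)$, each stretch $j<f$ ends in $c^j$. On this event, the density of the modified law of outputs and boundary states with respect to the true law is a product of at most $m$ factors $\nu(v)/Q_{\rm link}(u,v)$. Here $\nu$ is the law from which the end state $v$ is drawn. By (9) and the statement following it, these factors are bounded, uniformly over the codewords and all large $n$. The code therefore has vanishing error on the modified channel too.

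Given the codeword, the outputs of the stretches $j<f$ and of the final part started from $\pi$ are independent. Since $\pi=\pi^*B_fA_f^\infty$, Lemma 2 bounds the information in that final part by $a_0n\underline C+o(n)$. All other outputs have total entropy at most $n(H+1)\Lambda/h$. Fano's inequality and (10) yield
$$R\le a_0\underline C+\sum_{j<f}a_j\rho^j(c^j)+\frac\beta k+\frac{(H+1)\Lambda}{h}.$$
This holds for every route. Taking the minimum and enlarging $\beta$ proves the bound. ∎

*Proof of Theorem 7, part 1.* Lemma 10 computes $\underline C$. From $W$ and its graph, compute a positive lower bound on $\mu$. Choose $h$ and $k$ so that both errors in Theorem 11 are below the requested precision, and compute $V_{m,k}$. ∎

**Corollary 13.** If $|\mathcal S|\le3$, then $C(W,s)$ is a computable real number for every computable $W$. For fixed alphabets with $|\mathcal S|\le3$, one algorithm computes the capacity of all rational channels given as fractions.

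*Proof.* For a single channel, the graph is finite information that can be built into the machine. For a rational channel, it can be read from the input. ∎

## 6. Discussion and Open Problems

Theorem 5 locates the non-computability found in [4] and measures its size. On an open set, when all initial states are considered, it comes exactly from the gap between Gallager's two capacities. Theorem 7 separates two of its causes. With at most three states, the only obstacle is deciding which transitions are possible. With four states and three inputs, the capacity can also depend on whether two positive decay rates are equal.

For binary inputs, Theorem 7 leaves two sizes undecided.

> **Question 3:** For $|\mathcal X|=2$ and $|\mathcal S|\in\{4,5\}$, is the capacity computable when the transition graph is known?

Equality of two rational numbers is decidable, so our four-state channel gives no undecidability in the sense of [6].

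> **Question 4:** Does Corollary 13 extend to four states?
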